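# A Sharp Threshold for Target Probability Reuse under Power-Law Context Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

A target pass in speculative decoding computes next-token distributions at many contexts that never become part of the output. We study how many passes exact decoding needs when these distributions may be reused in any way. Suppose that the log probabilities at two equally long contexts with the same last $k$ tokens differ by at most $A(k+1)^{-s}$, and that a pass scores up to $n^\gamma$ contexts for a fixed $\gamma>1$. We determine the worst-case expected number of passes needed to sample $n$ tokens from such a black-box target. For $s>1/2$ it is $\log_{2s}(\log n/\log\log n)\pm O(1)$, attained without a drafter and with $n^{1+o(1)}$ scored contexts in expectation. For $s=1/2$ and sufficiently large $\gamma$, it is $(1+o(1))\log n/\log\log n$. For $s<1/2$ it is $\Theta(n/(\log n)^{1/(1-2s)})$. Our decoders are exact for every target, and only their speed depends on the decay assumption. The same approach samples any stationary hidden Markov model with $S$ states in $\log_2 n+O(1)$ expected passes of size polynomial in $n$ and $S$.

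## 1 Introduction

A causal language model needs one forward pass for each token of ordinary decoding. Speculative decoding saves passes by scoring several guessed prefixes together (Leviathan et al., 2023; Chen et al., 2023). Each scored prefix yields a next-token distribution. Following Lee et al. (2026), we call the distribution a *row* and the complete prefix its *address*.

Lee et al. show that, for an unrestricted target, a row can be recovered exactly only if its own address was scored. They also prove that holding the next round's root row gives no advantage within a broad class of decoders. Their experiments point to a possibility that these results leave open. A row whose address shares only the final token is a poor substitute for the true row, yet it carries information that improves drafting.

We ask how closely rows at partly matching addresses must agree for reuse to make exact decoding parallel. We assume that the last $k$ tokens determine a row up to a log-probability error of order $k^{-s}$. A cache indexed by suffixes makes limited use of this assumption, because a table of polynomial size can list all suffixes only up to length $O(\log n)$.

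We find a sharp threshold at $s=1/2$. Below it, every decoder with a polynomial budget needs nearly linearly many passes on some target. Above it, $O(\log\log n)$ passes suffice, with nearly linearly many scored addresses in total. We determine the optimal number of passes up to an additive constant above the threshold and up to a constant factor below it. At the threshold, we determine its leading term for sufficiently large polynomial budgets.

The decoder uses the target to build successively better drafters. It holds candidate blocks of length $\ell$ for every part of the output, and one pass scores all pairs of adjacent candidates. The resulting rows define a drafter that sees at least $\ell$ tokens of context. Its divergence from the target is $O(\ell^{-2s})$ per token, so it can produce useful blocks of length $\ell^{2s}$. These become the next candidates. The map $\ell\mapsto\ell^{2s}$ increases the length exactly when $s>1/2$. Our lower bound shows that no decoder advances substantially faster.

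We also prove a version that needs no uniform decay. Its budget is polynomial in $n$ and in the likelihood ratio incurred, on the target's own text, by discarding the context before a block. This version covers all stationary hidden Markov models, whether or not they mix.

## 2 Related Work

**Speculation and its limits.** Block verification improves acceptance by judging a draft jointly (Sun et al., 2025). Under their respective assumptions, Pankratov and Alistarh (2026) and Pan (2026) show that deterministic draft trees with $B$ nodes accept on the order of $\log B$ tokens. These works take the drafter as given. We minimize passes over all decoders that obtain their information about the target from scored rows.

**Reuse at other addresses.** Jacobi decoding (Santilli et al., 2023), lookahead decoding (Fu et al., 2024) and Token Recycling (Luo et al., 2025) form drafts from earlier target outputs. Lee et al. (2026) analyze reuse at the exact address and measure the value of other rows as features. We are not aware of earlier matching bounds on passes in terms of context decay.

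**Parallel sampling.** With conditional marginals in any order, every distribution can be sampled in $\tilde O(n^{2/3})$ rounds (Anari et al., 2024), later improved to $\tilde O(\sqrt n)$ (Anari et al., 2025). Both papers note that prefix queries allow no comparable speedup in general. Polylogarithmic depth is known for Markov chains with polynomially many states (Teng, 1995) and for single-site dynamics with bounded influences (Liu and Yin, 2022). The exponent $1/2$ also governs a different question, the uniqueness of stationary laws for chains with infinite memory (Johansson and Öberg, 2003; Berger et al., 2018).

**Techniques.** The closest algorithms are divide-and-conquer sequential Monte Carlo (Lindsten et al., 2017) and its parallel-in-time form (Corenflos et al., 2022), which merge blocks by weighting all pairs of particles. The latter approximates Markov models in logarithmic depth. For weights bounded by $M$, its error bound has a factor $n^{2+\log_2M}$, whereas our budget is polynomial in $n$ and $M$ jointly. Chaining pairwise weights appears in Aitchison (2019).

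Our exact correction combines the planted trajectory of conditional sequential Monte Carlo (Andrieu et al., 2010) with the parallel residual trials of Anari et al. (2025). Our lower bound uses the standard method of exposing one hidden object per round (Nemirovski, 1994; Anari et al., 2024), with a construction that respects the decay condition.

## 3 Setting and Decay Condition

Fix a finite vocabulary $\mathcal V$ with at least two tokens and a prompt, which we omit from the notation. A target assigns a row $p(\cdot\mid u)$ to every finite string $u$. For a string $y$, we write $p(y\mid u)$ for the product of the transitions along $y$. Logarithms are natural unless a base is shown.

A *pass* with budget $B$ returns the rows of a prefix-closed set of at most $B$ addresses. A *decoder* chooses each pass using its randomness and all earlier rows, and finally outputs $n$ tokens. It is *exact* if, for every target, it stops almost surely and its output has the target law.

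**Definition 1 (Context decay).** Let $A,s>0$ and $v_k=A(k+1)^{-s}$. The class $\mathcal C(A,s)$ contains the targets with positive rows such that

$$
\left|\log\frac{p(x\mid u)}{p(x\mid u')}\right|\le v_k \tag{1}
$$

for every token $x$, every $k\ge0$, and all equally long addresses $u,u'$ that share their last $k$ tokens.

Rows may depend arbitrarily on position, and nearby tokens may interact strongly. Let $T(n,B)$ be the infimum, over exact decoders with budget $B$, of the worst-case expected number of passes on $\mathcal C(A,s)$.

## 4 Reuse and Pass Complexity

### 4.1 The threshold

**Theorem 1 (Passes under context decay).** *Fix $A,s>0$ and $\gamma>1$, and let $B=\lfloor n^\gamma\rfloor$. If $s=1/2$, assume also that $\gamma>16+4A^2$. As $n\to\infty$,*

$$
T(n,B)=
\begin{cases}
\log_{2s}\dfrac{\log n}{\log\log n}\pm O(1), & s>1/2,\\[3mm]
(1+o(1))\,\dfrac{\log n}{\log\log n}, & s=1/2,\\[3mm]
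\Theta\!\left(\dfrac{n}{(\log n)^{1/(1-2s)}}\right), & s<1/2.
\end{cases}
$$

*The constants depend only on $A$, $s$ and $\gamma$. For $s>1/2$, the upper bound is attained with $n^{1+o(1)}$ addresses in each pass and $n^{1+o(1)}$ expected addresses in total.*

For $s>1/2$, the lower bound persists for $B=\exp((\log n)^{O(1)})$. Raising the budget from nearly linear to quasi-polynomial therefore saves only a constant number of passes. The rest of this section describes the constructions. Appendix A gives the proofs.

### 4.2 Building drafts from retained rows

A *hierarchy* is a sequence $1=\ell_0<\ell_1<\dots<\ell_R=L$, with $R\ge1$, in which each length divides the next. The *blocks* of level $k$ partition the output positions into intervals of length $\ell_k$. A block's *offset* is the number of positions before it. Its *children* are the blocks one level lower that it contains. We call the blocks of level $R$ *top blocks*.

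The unknown first $a$ tokens are replaced by a *stand-in* $z_a$. Under *padding*, $z_a$ consists of $a$ copies of a fixed token. Under *deletion*, it is empty. Theorem 1 uses padding.

Each block $I$ has a draft law $q_I$. At level zero and offset $a$, it is $p(\cdot\mid z_a)$. If $I$ has children with offsets $a_1<\dots<a_m$, split $y=y_1\cdots y_m$ accordingly and set

$$
q_I(y)=p(y_1\mid z_{a_1})\prod_{j=2}^m p(y_j\mid z_{a_{j-1}}y_{j-1}). \tag{2}
$$

Thus $q_I$ is an autoregressive law whose rows are target rows at other addresses.

Suppose each child has a *pool* of at most $N$ candidate strings. A *pair pass* scores all prefixes of $z_{a_{j-1}}yy'$, for every $j\ge2$ and all $y,y'$ in the pools of children $j-1$ and $j$. It uses at most $2|I|N^2$ addresses besides the stand-ins, which all blocks share. It reveals the rows of $q_I$ along every concatenation of pool members, of which there can be $N^m$.

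For $s>1/2$, we draw from $q_I$ by rejection sampling in each pool from left to right. One pass serves a whole level, and we can take $\ell_{k+1}\approx\ell_k^{2s}$. Every draw uses fresh pools. This multiplies the cost at each level, but there are few enough levels that the total overhead is $n^{o(1)}$. Appendix A.2 gives the construction.

### 4.3 Sharing pools preserves exactness

Fresh pools become expensive when there are many levels or large likelihood ratios. We can instead keep one pool for each block. For a block $I$ with offset $a$, define its *regret* on a target sample $X$ by

$$
\Lambda_I=\log\frac{p(X_I\mid X_{1:a})}{q_I(X_I)},
$$

with value $+\infty$ if the denominator vanishes.

**Theorem 2 (Decoding with bounded regret).** *Fix a hierarchy with $L$ dividing $n$, either kind of stand-in, and $M\ge1$. There is an exact decoder with budget $O(nL^{11}M^2)$ and the following property. Suppose that each top block, with probability at least $1-\delta$ under the target, has $\Lambda_J\le\log M$ for all blocks $J$ that it contains, including itself. Then the expected number of passes is at most*

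$$
R+1+\frac{10n}{L}+3n\delta. \tag{3}
$$

The shared pools give an unbiased random weighting of all strings in a top block. We show that its total mass under the target is close to one. Sampling from this weighting therefore supplies almost all of the target mass, and a rarely needed correction supplies the rest exactly. Appendix A.3 gives the proof. Appendix A.4 derives the upper bounds for $s\le1/2$.

### 4.4 Limits of reuse

Our hard targets contain several hidden sign sequences, which we call *keys*. Each key slightly biases the next token, but only when a recent window of the address correlates with the preceding key. The target's own text passes all these tests with high probability. A decoder is unlikely to pass a test before it knows the tested key, so it learns at most one key in each pass.

A test on a window of length $w$ may control a bias of order $v_w$. Detecting that bias reliably takes a window of length about $\log(nB)/v_w^2$. For $s\ge1/2$, the windows therefore grow at nearly the same rate as our blocks. For $s<1/2$, they need not grow beyond polylogarithmic length, and nearly linearly many keys fit in the output. Appendices A.5 and A.6 give the proofs. They also show that the polynomial dependence on $M$ in Theorem 2 is necessary.

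## 5 Examples

**Attention with a distance penalty.** Consider a transformer of fixed depth, with bounded Lipschitz components, whose attention logits are all penalized by $\nu\log(d+1)$ at distance $d$. This is a case of the logarithmic bias of Chi et al. (2022). For $\nu>1$, the target lies in $\mathcal C(A,\nu-1)$ for some $A$. When $\nu>3/2$, it can therefore be sampled exactly in $O(\log\log n)$ expected passes. Appendix B.1 states the assumptions precisely.

**Hidden Markov models.** Suppose the prompt is empty and the rows are the conditionals of a stationary hidden Markov model with $S$ states. Then $\lceil\log_2n\rceil+14$ expected passes suffice, with a budget polynomial in $n$ and $S$. The decoder needs only $S$ and never estimates the model. Appendix B.2 gives the proof.

**Conditionally exact verification.** The verifiers in Theorem 1 of Lee et al. (2026) accept one path, emit one further token, and are exact given the tree and history. Their expected acceptance is at most the total target probability of the tree's non-root nodes. For independent fair bits, this is at most $\sum_{d\ge1}\min(1,B2^{-d})\le\log_2B+2$. Such verifiers therefore need $\Omega(n/\log B)$ passes on a target that belongs to every $\mathcal C(A,s)$. Our decoders avoid this bound because their exactness averages over the random pools.

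## 6 Conclusion

For black-box targets with power-law context decay, the exponent $1/2$ separates nearly sequential decoding from decoding in doubly logarithmically many passes. Above the threshold, rows at other addresses replace a drafter and attain the optimal number of passes up to an additive constant. Below it, the best worst-case rate with a superlinear polynomial budget $B$ is $\Theta((\log B)^{1/(1-2s)})$ tokens per pass. These results motivate measuring how row agreement improves with the length of the shared suffix.

## Limitations

We count passes and scored addresses under exact arithmetic, and we report no experiments. The budgets exceed the output length, and the factor $n^{o(1)}$ is large at practical lengths. We do not claim that deployed language models satisfy Equation 1 with $s>1/2$.

The lower bounds are worst-case statements about black-box access. They use position-dependent targets and do not cover a drafter that already has information about the particular target. At $s=1/2$, we leave the upper bound open for $1<\gamma\le16+4A^2$.

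## Ethics Statement

This work is theoretical and uses no data. The decoders leave the target's output distribution unchanged.

## A Proofs and Scope

Block lengths at least double, so a top block contains at most $2L$ blocks. When $L$ does not divide $n$, we generate up to the next multiple of $L$ and discard the extra tokens. Our hierarchies have $L<2n$, so this at most doubles the horizon. In the proof of Theorem 1, $n$ is sufficiently large.

### A.1 Regret under context decay

For a hierarchy, define

$$
\kappa=\max_{1\le k\le R}\Big(\sum_{i=0}^{\ell_{k-1}-1}v_i^2+\ell_k\,v_{\ell_{k-1}}^2\Big). \tag{4}
$$

**Lemma 1.** *Let $p\in\mathcal C(A,s)$ and use padding. Let $J$ be a block, and let $u$ be any address whose length is the offset of $J$. Draw $Y\sim p(\cdot\mid u)$ of length $|J|$, and put $\sigma_i=\log\big(p(Y_{1:i}\mid u)/q_J(Y_{1:i})\big)$. For $r>0$,*

$$
\Pr\big(\max_i\sigma_i>\kappa/2+r\big)\le e^{-r^2/(2\kappa)}.
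$$

*Proof.* Let $J$ have level $k$, and put $\ell_{-1}=0$. The row of $q_J$ after $Y_{1:i}$ is a target row at an address of length $|u|+i$. That address shares at least its last $\min(i,\ell_{k-1})$ tokens with $uY_{1:i}$. Hence $\xi_i=\sigma_{i+1}-\sigma_i$ satisfies $|\xi_i|\le d_i$, where $d_i=v_{\min(i,\ell_{k-1})}$ and $\sum_{i<|J|}d_i^2\le\kappa$.

Condition on $Y_{1:i}$. Positivity of the rows gives $\mathbb E e^{-\xi_i}=1$. Hoeffding's lemma gives $\log\mathbb E e^{\lambda\xi_i}\le\lambda\mathbb E\xi_i+\lambda^2d_i^2/2$ for every real $\lambda$. Taking $\lambda=-1$ shows that $\mathbb E\xi_i\le d_i^2/2$.

For $\lambda>0$, the process $\exp\big(\lambda\sigma_i-\tfrac12(\lambda+\lambda^2)\sum_{j<i}d_j^2\big)$ is therefore a nonnegative supermartingale starting at one. Its maximal inequality bounds the required probability by $\exp(-\lambda r+\lambda^2\kappa/2)$. Take $\lambda=r/\kappa$. ∎

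### A.2 Fresh pools and the upper bound for $s>1/2$

Use padding and a single top block. Fix $M\ge1$ and an integer $N\ge1$.

**Selection.** We first describe how to sample a block $J$ from $p(\cdot\mid u)$, given $N$ independent draws from $q_J$ and the rows of both laws along them.

Call a string $w$ with $|w|<|J|$ *unsafe* if $p(wx\mid u)>Mq_J(wx)$ for some token $x$. Let $\tilde p$ use the rows of $p(\cdot\mid u)$ until it reaches an unsafe prefix, and the rows of $q_J$ from that prefix onward.

Given a string $y$ of length $|J|$, let $w$ be its first unsafe prefix, or $y$ itself if there is none. Either $w$ is empty or its parent is safe, so $p(w\mid u)\le Mq_J(w)$. Thus $\tilde p(y)\le Mq_J(y)$.

Accept each draw $y$ with probability $\tilde p(y)/(Mq_J(y))$, which the available rows determine. Each draw is accepted with probability $1/M$. Given that some draw is accepted, the first accepted draw has law $\tilde p$.

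If that draw has no unsafe prefix, return it. Otherwise keep its first unsafe prefix and complete it by ordinary decoding. If no draw is accepted, decode the whole block ordinarily. We call either use of ordinary decoding a *repair*. The laws $\tilde p$ and $p(\cdot\mid u)$ agree up to the first unsafe prefix, so the result has law $p(\cdot\mid u)$ for every target.

**Recursion.** The first pass scores all stand-ins and supplies any number of level-zero draws. To draw from $q_I$ at a higher level, obtain $N$ fresh independent draws for each child and run a pair pass. Then apply selection to the children in order, with the addresses $u$ prescribed by Equation 2.

Until a repair occurs, the preceding child's string belongs to its pool, so all needed rows have been scored. After a repair, finish $I$ by ordinary decoding from $q_I$. Each pool is independent of the earlier selections, so the resulting draw has law $q_I$. Its rows under $q_I$ are known in either case.

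Finally, obtain $N$ draws for the top block, score them from the empty address, and apply selection once more. The output is exact for every target.

**Cost.** All draws of one level share their passes. A block of level $k$ needs $N^{R-k+1}$ draws. Each pass therefore has at most $3LN^{R+2}$ addresses, and there are at most $2LN^R$ selections. Without repairs there are $R+2$ passes. Repairs add at most $\sum_{k=1}^R\ell_k+L\le3L$ passes.

Now let $p\in\mathcal C(A,s)$ and choose

$$
M=\exp\big(v_0+\kappa/2+\sqrt{6\kappa\log L}\big),\qquad N=\lceil3M\log L\rceil.
$$

One token changes the log likelihood ratio by at most $v_0$. An unsafe prefix therefore has log ratio above $\log M-v_0$, and Lemma 1 bounds the probability of reaching one by $L^{-3}$. All draws are rejected with probability at most $e^{-N/M}\le L^{-3}$. A union bound over selections shows that the expected number of passes is at most

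$$
R+2+12N^R/L. \tag{5}
$$

**Choice of lengths.** Put $\ell_1=\lceil\sqrt{\log n}\rceil$. While $\ell_k<n$, put

$$
\ell_{k+1}=\ell_k\min\big\{\lceil\ell_k^{2s-1}\rceil,\lceil n/\ell_k\rceil\big\}.
$$

Then $n\le L<2n$. Every step but the last has $\ell_{k+1}\ge\ell_k^{2s}$, so $(2s)^{R-2}\log\ell_1\le\log n$. Hence

$$
R\le\log_{2s}\frac{\log n}{\log\log n}+O(1).
$$

The series $\sum_iv_i^2$ converges, and $\ell_k\le2\ell_{k-1}^{2s}$ for $k\ge2$. The terms of Equation 4 are therefore $O(1)$ for $k\ge2$, and the first is $O(\sqrt{\log n})$. It follows that $\log N=O((\log n)^{3/4})$ and $N^{R+2}=n^{o(1)}$. Equation 5 is thus $R+2+o(1)$. Both the budget and the expected total number of addresses are $n^{1+o(1)}$. ∎

### A.3 Shared pools and the proof of Theorem 2

Put $N=4ML^3$ and $N'=2L^2N$. Different top blocks use independent randomness. Fix a top block $I$.

**Pools.** The pool of a block $J\subseteq I$ contains $H_J(y)$ copies of each $y\in\mathcal V^{|J|}$. Define

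$$
\rho_J(y)=\frac{H_J(y)}{Nq_J(y)},
$$

with value zero when $q_J(y)=0$. Given the lower levels, draw all counts of a level independently as

$$
H_J(y)\sim\operatorname{Poisson}\Big(Nq_J(y)\prod_j\rho_{J_j}(y_j)\Big). \tag{6}
$$

Here $J_j$ are the children of $J$, and the product is one at level zero.

Above level zero, only concatenations of pool members have positive intensity, so one pair pass determines every intensity. The intensity is a product of factors on adjacent children. Its total can be computed, and its points sampled, by dynamic programming.

An *overflow* occurs if some pool in $I$ has more than $N'$ members. The decoder then stops building the pools of $I$. For the analysis, we let the process continue.

Call $y\in\mathcal V^{|J|}$ *admissible* if $q_{J'}(y_{J'})>0$ for all blocks $J'\subseteq J$. Pools under different children are independent. Induction therefore gives $\mathbb E\rho_J(y)=1$ for admissible $y$, and $\rho_J(y)=0$ otherwise. Each pool has expected size at most $N$, so

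$$
\Pr(\text{overflow})\le2LN/N'=1/L. \tag{7}
$$

**Planting.** For admissible $y\in\mathcal V^{|J|}$, let $\mathbb E^y$ refer to a modified process. Each pool $J'\subseteq J$ receives one extra copy of $y_{J'}$ immediately after it is drawn, before its parent is built. For every nonnegative function $F$ of the pools inside $J$,

$$
\mathbb E[\rho_J(y)F]=\mathbb E^y[F]. \tag{8}
$$

To prove this, condition on the lower pools. A Poisson variable $H$ with mean $\lambda$ satisfies $\mathbb E[H\phi(H)]=\lambda\mathbb E[\phi(H+1)]$. This identity replaces $\rho_J(y)$ by $\prod_j\rho_{J_j}(y_j)$ and adds one copy of $y$ to the pool of $J$. Applying induction to each of the independent children gives Equation 8.

**Second moment.** For admissible $y,y'$, put $\Gamma_J(y,y')=\mathbb E[\rho_J(y)\rho_J(y')]$. The Poisson second moments give

$$
\Gamma_J(y,y')=\prod_j\Gamma_{J_j}(y_j,y'_j)+\frac{\mathbf 1\{y=y'\}}{Nq_J(y)}.
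$$

Expanding this recursion yields

$$
\Gamma_I(y,y')=\sum_{\mathcal S}\prod_{J\in\mathcal S}\frac{\mathbf 1\{y_J=y'_J\}}{Nq_J(y_J)}, \tag{9}
$$

where $\mathcal S$ ranges over families of pairwise disjoint blocks in $I$, including the empty family.

Condition on the output $c$ before $I$, which is independent of these pools, and put $\pi(y)=p(y\mid c)$. Let $G$ contain the strings $y$ with $\pi(y)>0$ and

$$
p(y_J\mid c\,y_{<J})\le Mq_J(y_J)\quad\text{for all }J\subseteq I,
$$

where $y_{<J}$ is the part of $y$ before $J$. These strings are admissible. For fixed $y$ and $\mathcal S$,

$$
\sum_{y'\in G:\ y'_J=y_J\ \forall J\in\mathcal S}\pi(y')\le\prod_{J\in\mathcal S}Mq_J(y_J). \tag{10}
$$

Indeed, the factor of $\pi(y')$ on each $J\in\mathcal S$ is at most $Mq_J(y_J)$. The remaining factors are the transitions at the free positions. After dropping the restriction to $G$, summing them from right to left gives one.

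Let $Z=\sum_y\pi(y)\rho_I(y)$, and let $Z_G$ be the same sum restricted to $G$. Then $\mathbb EZ_G=\pi(G)$. In $\mathbb EZ_G^2$, the empty family contributes $\pi(G)^2$. Equations 9 and 10 give

$$
\operatorname{Var}Z_G\le\sum_{\mathcal S\ne\emptyset}(M/N)^{|\mathcal S|}\le(1+M/N)^{2L}-1\le e^{1/(2L^2)}-1\le L^{-2}.
$$

Since $Z\ge Z_G$,

$$
\mathbb E(1-Z)_+\le\pi(G^c)+1/L. \tag{11}
$$

**First attempt.** Put $g=\mathbf 1\{\text{no overflow}\}/\max(1,Z)$. If there is no overflow, one pass scores the pool of $I$ after $c$ and determines $Z$. Output $y$ with probability $\pi(y)\rho_I(y)g$, and declare failure with the remaining probability.

By Equation 8, this attempt outputs $y$ with overall probability $\pi(y)\alpha(y)$. Here $\alpha(y)=\mathbb E^y[g]\le1$ for admissible $y$, and $\alpha(y)=0$ otherwise. Equations 7 and 11 bound the failure probability by

$$
f=1-\mathbb E[Zg]\le\pi(G^c)+2/L.
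$$

**Correction.** After a failure, run independent trials of the following form. Draw $Y\sim\pi$ by ordinary decoding. Build fresh pools with $Y$ planted, and score their top pool after $c$. Accept $Y$ with probability $1-g$, computed from these pools. The pool passes reveal, level by level, whether $Y$ is inadmissible or a pool overflows. In either case, stop the trial and accept $Y$ at once.

A trial accepts $y$ with probability $\pi(y)(1-\alpha(y))$, and these probabilities sum to $f$. Return the first accepted trial in a fixed order. If $f=0$, the correction is almost surely unused. Otherwise, the total probability of returning $y$ is

$$
\pi(y)\alpha(y)+f\cdot\frac{\pi(y)(1-\alpha(y))}{f}=\pi(y).
$$

Processing the top blocks from left to right is therefore exact for every target.

**Cost.** Run $L$ trials at a time. A batch takes at most $L+R+2\le3L$ passes. Since $(1-f)^L\le1/(1+Lf)$, the expected number of batches for $f>0$ is

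$$
\frac{f}{1-(1-f)^L}\le f+\frac1L.
$$

The context $c$ has the target law, so the hypothesis gives $\mathbb E_c\,\pi(G^c)\le\delta$. Each top block thus takes at most $10+3L\delta$ expected passes after its initial pools are built. The initial pools of all top blocks are built together in $R+1$ passes. This proves Equation 3.

An initial pool pass has $O(nN'^2)$ addresses. Every other pass has $O(n+L^2N'^2)$. Since $N'=8ML^5$ and $L\le n$, both bounds are $O(nL^{11}M^2)$. ∎

### A.4 Upper bounds for $s\le1/2$

Use padding and take $M=2L^2e^\kappa$. Apply Lemma 1 with $r=\kappa/2+\log(2L^2)$, for which $r^2/(2\kappa)\ge\log(2L^2)$. Each block then has regret above $\log M$ with probability at most $1/(2L^2)$. Theorem 2 applies with $\delta=1/L$ and gives

$$
R+O(n/L)\ \text{expected passes with budget}\ O(nL^{15}e^{2\kappa}). \tag{12}
$$

For $s=1/2$, put $\ell_{k+1}=\ell_k\min\{\lceil\log n\rceil,\lceil n/\ell_k\rceil\}$ while $\ell_k<n$. Then $n\le L<2n$ and $R\le\log n/\log\log n+1$. Each of the two summands in Equation 4 is at most $A^2(1+\log n)$. The budget in Equation 12 is therefore $O(n^{16+4A^2})$, which is at most $B$.

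For $s<1/2$, put $\ell_k=2^k$. Equation 4 gives $\kappa\le c_1L^{1-2s}$, where $c_1$ depends only on $A$ and $s$. Choose the largest power of two $L$ with $c_1L^{1-2s}\le(\gamma-1)(\log n)/4$. Then $L=\Theta((\log n)^{1/(1-2s)})$, the budget is at most $B$, and the expected number of passes is $O(n/L)$. ∎

### A.5 One key in each pass

We use the vocabulary $\{-1,1\}$. For a larger vocabulary, split the tokens into two nonempty groups, identify each token with the sign of its group, and spread each group's probability uniformly. This changes neither the likelihood ratios nor the argument.

**Construction.** Put $b=8\log(2n^3B)$. A *key chain* of depth $1\le D\le n$ has active sets $P_1,\dots,P_D\subseteq\{1,\dots,n\}$ and strengths $\theta_j>0$. We require $\sum_{j:\,t\in P_j}\theta_j\le1/2$ at every position $t\le n$. Put $P_{D+1}=\{n+1\}$. For each $2\le j\le D+1$ and $t\in P_j$, the chain also has a window satisfying

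$$
W_{j,t}\subseteq P_{j-1}\cap\{1,\dots,t-1\},\qquad |W_{j,t}|\,\theta_{j-1}^2\ge b.
$$

Given keys $h^1,\dots,h^D\in\{-1,1\}^n$, say that gate $(j,t)$ is *open* on a string $u$ if

$$
\sum_{i\in W_{j,t}}u_ih^{j-1}_i\ge\tfrac12\theta_{j-1}|W_{j,t}|.
$$

Gates $(1,t)$ are always open. We call $(D+1,n+1)$ the *final gate*. At an address $u$ of length $t-1<n$, define

$$
p(x\mid u)=\frac{1+x\mu(u)}2,\qquad
\mu(u)=\sum_{j:\,t\in P_j}\theta_jh^j_t\,\mathbf 1\{(j,t)\text{ is open on }u\}. \tag{13}
$$

Rows at longer addresses are uniform.

**Lemma 2.** *Fix a key chain. Suppose a decoder scores at most $B$ addresses in each pass, not necessarily prefix-closed, and its output is within total variation $\varepsilon$ of the target for every choice of keys. For some keys, it makes at least $(1-\varepsilon)D-1$ passes in expectation.*

*Proof.* Choose the keys independently and uniformly, and put $\eta=e^{-b/8}$.

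*The target opens the final gate.* Let $X^*$ follow Equation 13 with every indicator replaced by one. After averaging over the keys, the variables $X^*_ih^j_i$ for $i\in P_j$ are independent signs with mean $\theta_j$. By Hoeffding's inequality, each gate is closed on $X^*$ with probability at most $\eta$.

Generate a target sample $X$ from the same uniform random variables as $X^*$. If all gates are open on $X^*$, induction over positions gives $X=X^*$. There are at most $n^2$ gates with $j\ge2$. Hence $X$ opens the final gate with probability at least $1-n^2\eta$.

*A decoder that stops early does not.* Simulate the first $D-1$ passes with the decoder's own randomness, but answer pass $r$ using only the terms $j\le r$ of Equation 13. The addresses of simulated pass $r$ depend only on that randomness and on $h^1,\dots,h^{r-1}$.

A gate with $j>r$ tests a key independent of these addresses. By Hoeffding's inequality, it is open on any one of them with probability at most $\eta$. Unless an omitted term has an open gate, the simulation agrees with the real run. An output produced within the simulation is independent of $h^D$, so it opens the final gate with probability at most $\eta$.

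The real decoder therefore stops within $D-1$ passes and opens the final gate with probability at most $((D-1)BD+1)\eta\le n^2B\eta$. By the first part, its output fails the final gate with probability at most $\varepsilon+n^2\eta$. It thus stops within $D-1$ passes with probability at most $\varepsilon+1/n$. Averaged over the keys, its expected number of passes is at least $D(1-\varepsilon-1/n)\ge(1-\varepsilon)D-1$. ∎

### A.6 Lower bounds

We construct key chains whose targets lie in $\mathcal C(A,s)$ for all keys, and apply Lemma 2 with $\varepsilon=0$. Since $|\mu|\le1/2$, the log ratio of two rows is at most $2|\mu(u)-\mu(u')|$ in absolute value. Equation 1 therefore holds if, for all $k\ge0$ and $t\le n$,

$$
2\sum_{j\ge2:\ t\in P_j,\ \min W_{j,t}<t-k}\theta_j\le v_k. \tag{14}
$$

**The case $s<1/2$.** Let $w$ be the least integer with $wv_{2w}^2/4\ge b$. Then $w=\Theta(b^{1/(1-2s)})$. Take $D=\lfloor n/w\rfloor$, and let $P_j$ be the $j$th interval of length $w$. Put $\theta_j=v_{2w}/2$, which is at most $1/2$ for large $n$, and $W_{j,t}=P_{j-1}$.

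At most one key is active at each position, and its window lies within the preceding $2w$ positions. The left side of Equation 14 is therefore zero for $k\ge2w$, and at most $v_{2w}\le v_k$ otherwise. Since $b=\Theta(\log n)$, Lemma 2 gives the required bound.

**The case $s\ge1/2$.** Put $\theta_1=1/4$ and define

$$
w_{j+1}=\lceil b/\theta_j^2\rceil,\qquad \theta_{j+1}=v_{w_{j+1}}/4\qquad(j\ge1).
$$

For $j\ge2$ and large $n$, we have $w_{j+1}\ge16b(w_j+1)^{2s}/A^2\ge4(w_j+1)$. Consequently, $\theta_{j+1}\le\theta_j/2$ for $j\ge2$.

Let $D$ be the largest index with $w_{D+1}\le n/2$. Take $P_1=\{1,\dots,n\}$, and let $P_j=\{t\le n:t>w_2+\dots+w_j\}$ for $2\le j\le D$. Let $W_{j,t}$ be the $w_j$ positions just before $t$. Each window lies in $P_{j-1}$. For the final gate, this follows from $w_2+\dots+w_{D+1}\le n$.

The geometric decay of the strengths gives

$$
\sum_{j\ge2:\,w_j>k}\theta_j\le v_k/2,
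$$

which is Equation 14. It also gives $\sum_j\theta_j\le1/4+v_{w_2}/2\le1/2$ for large $n$.

It remains to estimate $D$. Put $\lambda_j=\log(w_j+1)$. For some $\beta=\log b+O(1)$, we have $\lambda_2\le\beta$ and $\lambda_{j+1}\le2s\lambda_j+\beta$. The maximality of $D$ gives

$$
\log(n/2)\le\lambda_{D+2}\le\beta\sum_{i=0}^D(2s)^i.
$$

For $B=\lfloor n^\gamma\rfloor$, we have $\beta=\log\log n+O(1)$. When $s=1/2$, it follows that $D\ge(1-o(1))\log n/\log\log n$. When $s>1/2$, it follows that

$$
D\ge\log_{2s}\frac{\log n}{\log\log n}-O(1).
$$

The last bound needs only $\beta=O(\log\log n)$, so it also holds for quasi-polynomial budgets. Lemma 2 completes the proof of Theorem 1. ∎

**Dependence on $M$.** Use the interval construction with any $w\le n$ and $\theta_j=1/2$. It is a key chain whenever $B\le e^{w/32}/(2n^3)$.

With padding and $\ell_k=2^k$, Equation 2 reduces to $q_I(y)=p(y\mid z_a)$ at offset $a$. Only the first $2w$ rows of a block can differ from the true rows, and all transition probabilities lie in $[1/4,3/4]$. Every regret is therefore at most $2w\log3\le3w$.

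Thus the hypothesis of Theorem 2 holds with $M=e^{3w}$ and $\delta=0$. A budget polynomial in $n$ and $M$ gives $O(\log n)$ passes, whereas a budget of at most $M^{1/96}/(2n^3)$ requires $\lfloor n/w\rfloor-1$ passes for some keys.

## B Details of the Examples

### B.1 Attention with a distance penalty

Assume a fixed number of layers and heads, and bounded hidden states. Each input state depends only on its token and position. In every head, the unnormalized attention weight at distance $d\ge0$ is $(d+1)^{-\nu}$ times the exponential of a score, where $\nu>1$. Scores, values, position-wise updates and output logits are bounded Lipschitz functions of their inputs, uniformly over positions.

Let $\Delta_r(k)$ be the largest distance between the final states at layer $r$ of two equally long inputs that share their last $k$ tokens. Then $\Delta_0$ is bounded and vanishes for $k\ge1$.

Distances above $k/2$ have total unnormalized weight $O((k+1)^{1-\nu})$. At the remaining distances, the states differ by at most $\Delta_r(\lceil k/2\rceil)$. The weights are summable, and the term at distance zero bounds the normalizer away from zero. Hence

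$$
\Delta_{r+1}(k)=O\big(\Delta_r(\lceil k/2\rceil)+(k+1)^{1-\nu}\big).
$$

Induction over the layers gives $\Delta_r(k)=O((k+1)^{1-\nu})$. Log-softmax is Lipschitz in the maximum norm, so Equation 1 holds with $s=\nu-1$. The resulting constant $A$ can be exponential in the depth.

### B.2 Stationary hidden Markov models

Let $n\ge2$. Use deletion, $\ell_k=2^k$ and $R=\lceil\log_2n\rceil$. Rows at addresses of probability zero may be arbitrary. Equation 2 gives $q_I(y)=p(y)$.

Let $u$ range over the possible histories before $I$. Stationarity gives $\sum_up(u)p(y\mid u)=p(y)$. Each law $p(\cdot\mid u)$ is a mixture of the $S$ laws $p_1,\dots,p_S$ obtained by fixing the hidden state at the start of the block. Therefore

$$
\mathbb Ee^{\Lambda_I}=\sum_{y:\,p(y)>0}\sum_u\frac{p(u)p(y\mid u)^2}{p(y)}
\le\sum_y\max_up(y\mid u)\le\sum_y\sum_{i=1}^Sp_i(y)=S.
$$

Take $M=2L^2S$. Markov's inequality and a union bound give $\delta\le1/L$. Theorem 2, applied with horizon $L<2n$, gives at most $R+14$ expected passes with budget $O(n^{16}S^2)$. ∎
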